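# Exact Approximation Bounds for Quadratic Optimization with Limited Phase Spread

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a complex Euclidean norm under concave homogeneous quadratic constraints, when the $j$th entry of every steering vector has its phase in $[-\phi_j,\phi_j]$ with $\phi_j<\pi/2$. For every dimension $n$ and all such spreads, we determine the worst-case ratio of the semidefinite programming (SDP) relaxation, taken over instances with any number of constraints. For a common spread $\phi$ the ratio is $\cos^2\delta/\cos^2\phi$, where $\delta$ is the distance from $\phi$ to the nearest angle $p\pi/q$ with $q\le n$. The earlier bound of Luo, Sidiropoulos, Tseng and Zhang was $1/\cos(2\phi)$ and required $\phi<\pi/4$. Our bound is achieved by a deterministic rounding based on shortest paths. We also show that any smaller constant ratio is NP-hard to achieve if arbitrarily many coordinates of zero spread may be appended. In particular, for a fixed common spread $0<\phi<\pi/2$ and unrestricted dimension, the threshold for polynomial-time approximation is exactly $1/\cos^2\phi$, unless P = NP.

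## 1 Introduction

Let $h_1,\dots,h_M\in\mathbb C^n$ be nonzero vectors and let $\mathcal I_1,\dots,\mathcal I_m$ be a partition of $\{1,\dots,M\}$ into nonempty sets. Consider the quadratic program (QP)

$$
\begin{array}{rl}
v_{\rm qp}:=\min & \|z\|^2\\
\text{s.t.} & \displaystyle\sum_{\ell\in\mathcal I_i}|h_\ell^Hz|^2\ge1,\quad i=1,\dots,m,\qquad z\in\mathbb C^n,
\end{array}\tag{1}
$$

and, with $H_i:=\sum_{\ell\in\mathcal I_i}h_\ell h_\ell^H$, its SDP relaxation

$$
v_{\rm sdp}:=\min\{\mathrm{Tr}(Z)\mid \mathrm{Tr}(H_iZ)\ge1,\ i=1,\dots,m,\ Z\succeq0\}.\tag{2}
$$

Here $H$ as a superscript denotes the conjugate transpose, and we write $\mathbf i$ for the imaginary unit. In multicast beamforming [11], the $h_\ell$ are the *steering vectors* of an array of $n$ antennas, and $v_{\rm qp}$ is the least power that serves all $m$ receivers.

Luo, Sidiropoulos, Tseng and Zhang [9] showed that $v_{\rm qp}/v_{\rm sdp}$ can grow linearly with $m$. They also showed that it is at most $1/\cos(2\phi)$ if the entries of each steering vector have phases within $\phi<\pi/4$ of a common value [9, Theorem 3]. This bound becomes infinite at $\phi=\pi/4$. Yet in their experiments with positive real and imaginary parts, which is precisely the case $\phi=\pi/4$, the ratio was always 1 [9, Section 6]. So what does a given phase spread really cost, and how does the cost depend on the number of antennas?

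We allow each antenna its own spread. A *profile* is a vector $\boldsymbol\phi=(\phi_1,\dots,\phi_n)$ with $\pi/2>\phi_1\ge\dots\ge\phi_n\ge0$. An instance of (1) *has profile* $\boldsymbol\phi$ if all its steering vectors lie in the convex cone

$$
\mathcal C(\boldsymbol\phi):=\{h\in\mathbb C^n\mid h_j=|h_j|e^{\mathbf i\theta_j}\text{ with }|\theta_j|\le\phi_j,\ j=1,\dots,n\}.
$$

Neither optimal value changes under a unitary change of basis or when an $h_\ell$ is multiplied by a scalar of modulus 1. Hence this setting includes that of [9, Theorem 3(b)].

Let $d(t):=\min_{p\in\mathbb Z}|t-p\pi|$ and $\Phi_q:=\phi_1+\dots+\phi_q$, and define

$$
R_q(t):=\frac{\cos(d(t)/q)}{\cos(t/q)}\quad\Big(0\le t<\frac{q\pi}2\Big),\qquad 
\rho(\boldsymbol\phi):=\max_{1\le q\le n}R_q(\Phi_q)^2.\tag{3}
$$

Our main result is that, over all instances with profile $\boldsymbol\phi$ and any number of constraints,

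$$
\sup\ \frac{v_{\rm qp}}{v_{\rm sdp}}=\rho(\boldsymbol\phi).\tag{4}
$$

For a common spread $\phi$, the ratio therefore depends on how well $\phi/\pi$ is approximated by fractions with denominator at most $n$. At $\phi=\pi/4$ it is $1$ for two antennas, $1+\sqrt3/2$ for three, and $2$ for four or more.

We first show that every constant factor below $\rho(\boldsymbol\phi)$ is NP-hard to achieve when arbitrarily many zeros may be appended to $\boldsymbol\phi$, an operation that does not change $\rho$. We then prove (4) by a rounding procedure and a matching example. Finally, we observe that a convex QP restriction has ratio $1/\cos^2\phi$ for rank-one constraints with common spread $\phi$. By the hardness result, this is optimal when $n$ is unrestricted.

To our knowledge, neither the exact ratio nor the approximation threshold under a phase spread assumption was known before, and the closest results are Theorems 3 and 4 of [9]. Our rounding takes $|z_j|$ proportional to $\sqrt{Z_{jj}}$, as in [7, 9, 13]. Choosing the phases edge by edge is the method behind exactness theorems for QPs whose sparsity graph is a tree [2, 12]; see [8, Theorem 1]. These theorems contain the case $n=2$, $\phi_1+\phi_2\le\pi/2$ of (4). Our concern is the size of the gap when the relaxation is not exact, with no sparsity assumed. On the complexity side, Karnin et al. [5] ruled out a polynomial-time approximation scheme for the real rank-one problem, without a phase assumption. Our reduction uses the standard topological device of imposing a relation among loops by attaching a disc. It is similar in spirit to the hardness of retraction to reflexive cycles [3].

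## 2 NP-hardness of approximation

We begin with three elementary properties of the functions in (3).

**Lemma 1** *Let $0\le t\le t'<q\pi/2$. Then:*

*(a) $R_q(t)\ge1$, with equality if and only if $t\le\pi/2$;*

*(b) $R_q(t)\le R_q(t')$;*

*(c) $R_{q+1}(t)\le R_q(t)$. In particular, appending zeros to $\boldsymbol\phi$ does not change $\rho(\boldsymbol\phi)$.*

**Proof.** (a) We have $d(t)\le t$, with equality exactly when $t\le\pi/2$.

(b) Let $p$ be an integer nearest to $t/\pi$, so that $0\le p\le q$. Since $\sin(p\pi/q)\ge0$,

$$
R_q(t)=\cos\frac{p\pi}q+\tan\frac tq\,\sin\frac{p\pi}q
\le\cos\frac{p\pi}q+\tan\frac{t'}q\,\sin\frac{p\pi}q
=\frac{\cos((t'-p\pi)/q)}{\cos(t'/q)}.
$$

The last expression is at most $R_q(t')$, because $d(t')\le|t'-p\pi|\le q\pi$.

(c) On $0<s\le1/q$, the function $\ln\cos(s\,d(t))-\ln\cos(st)$ has derivative $t\tan(st)-d(t)\tan(s\,d(t))\ge0$. ■

### 2.1 A cyclic configuration

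The reduction and the tight example of Section 3 share one construction. It is a cycle of constraints that is cheap to satisfy if a certain polygon winds around the origin, and expensive otherwise.

Fix $\phi_1,\dots,\phi_q\in[0,\pi/2)$ with sum $\Phi>\pi/2$, so that $q\ge2$. Let $p\ge1$ be an integer nearest to $\Phi/\pi$, and put

$$
\psi:=\frac{2(p\pi-\Phi)}q,\qquad A:=\frac1{\cos(\psi/2)},\qquad B:=\frac1{\cos(\Phi/q)}.
$$

Then $|\psi|=2d(\Phi)/q\le\pi/2$ and $B/A=R_q(\Phi)$.

Let $0<\omega\le1$ be a scaling parameter. By a *node* we mean one of the linear forms

$$
y_k^{\pm}:=e^{\pm\mathbf i\phi_k}z_k\quad(k\le q),\qquad\qquad z_j/\omega\quad(j>q).
$$

Nodes of the second kind are *auxiliary*. Once $z$ is given, we identify each node with its value in $\mathbb C$. Every convex combination of nodes has the form $h^Hz$ with $0\ne h\in\mathcal C(\phi_1,\dots,\phi_q,0,\dots,0)$.

Let $K$ be a positive integer. For a set $S$ of at most four nodes and $\kappa>0$, let $G(S,\kappa)$ denote the constraints

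$$
\Big|\sum_{y\in S}\lambda_yy\Big|\ge\kappa\qquad\text{for all }\lambda\ge0\text{ with }\sum_{y\in S}\lambda_y=1\text{ and }K\lambda\text{ integral}.
$$

After division by $\kappa$, these are at most $(K+1)^3$ rank-one constraints of the type in (1). We use two facts about them.

**(G1)** If the nodes of $S$ have moduli at least $r$ and arguments in an interval of length $\sigma<\pi$, then $G(S,\kappa)$ holds for every $\kappa\le r\cos(\sigma/2)$.

**(G2)** If $G(S,\kappa)$ holds and $\|z\|\le T$, then the convex hull of $S$ has distance at least $\kappa-4T/(\omega K)$ from the origin.

For (G1), project onto the bisector of the interval. For (G2), note that each node has modulus at most $T/\omega$, and that any convex weights can be rounded to admissible ones by changing each by at most $1/K$.

Let $W=(y_0,\dots,y_L)$, with $y_L=y_0$, be a closed walk on nodes. If none of its edges $[y_t,y_{t+1}]$ contains the origin, its winding number is the integer

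$$
\mathrm{wind}(W):=\frac1{2\pi}\sum_{t=0}^{L-1}\mathrm{Arg}\frac{y_{t+1}}{y_t},\qquad \mathrm{Arg}\in(-\pi,\pi).
$$

It is additive under concatenation and changes sign when $W$ is replaced by its reversal $W^{-1}$. It vanishes if the convex hull of the nodes of $W$ misses the origin.

Let $o:=y_1^-$. We shall use the closed walk and the constraints

$$
\Gamma:=(y_1^-,y_1^+,y_2^-,y_2^+,\dots,y_q^-,y_q^+,y_1^-),\qquad G(\{y_k^+,y_{k+1}^-\},1),\quad k=1,\dots,q,\tag{5}
$$

where $k+1$ is taken modulo $q$. Define $w\in\mathbb C^q$ by

$$
w_1:=Ae^{\mathbf i\phi_1},\qquad w_{k+1}:=w_k\,e^{\mathbf i(\phi_k+\phi_{k+1}+\psi)}.\tag{6}
$$

The recursion closes up because $2\Phi+q\psi=2p\pi$. When $(z_1,\dots,z_q)=w$, we have $o=A$, all nodes of $\Gamma$ have modulus $A$, and $y_{k+1}^-=e^{\mathbf i\psi}y_k^+$. Thus $w$ satisfies the constraints in (5) by (G1), with $\mathrm{wind}(\Gamma)=p$ and $\|w\|^2=qA^2$. The next lemma gives the cost of not winding.

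**Lemma 2** *Suppose that each segment $[y_k^+,y_{k+1}^-]$ has distance at least $\delta>0$ from the origin and that $\mathrm{wind}(\Gamma)\le0$. Then $\|z\|^2\ge\delta^2qB^2$.*

**Proof.** Let $\psi_k:=\mathrm{Arg}(y_{k+1}^-/y_k^+)$. After a rotation, the $k$th segment lies in the half-plane $\mathrm{Re}\ge\delta$. Its endpoints then have arguments $\theta,\theta'\in(-\pi/2,\pi/2)$ with $\theta'-\theta=\psi_k$. Since $\sec^2$ is even and convex on this interval,

$$
|z_k|^2+|z_{k+1}|^2\ge\delta^2(\sec^2\theta+\sec^2\theta')\ge2\delta^2\sec^2(\psi_k/2).
$$

Moreover, $2\Phi+\sum_k\psi_k=2\pi\,\mathrm{wind}(\Gamma)\le0$, so the mean of the numbers $\psi_k/2$ is at most $-\Phi/q$. Summing over $k$ and applying Jensen's inequality gives $\sum_{k\le q}|z_k|^2\ge\delta^2q\sec^2(\Phi/q)$. ■

### 2.2 The reduction

To approximate $v_{\rm qp}$ within a factor $C$ means to compute a number in $[v_{\rm qp},Cv_{\rm qp}]$.

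**Theorem 1** *Fix a profile $\boldsymbol\phi$ and a constant $C$ with $1\le C<\rho(\boldsymbol\phi)$. It is NP-hard to approximate $v_{\rm qp}$ within a factor $C$ on instances with profile $(\boldsymbol\phi,0,\dots,0)$, where the number of zeros is part of the input. This holds even if $|\mathcal I_i|=1$ for all $i$.*

**Proof.** We reduce from monotone one-in-three satisfiability, which is NP-complete ([10]; [4, problem LO4]). Given a list of triples from $\{1,\dots,N\}$, it asks whether some $x\in\{0,1\}^N$ satisfies $x_i+x_j+x_k=1$ for every listed triple $\{i,j,k\}$.

*Constants.* Let $q$ attain the maximum in (3). Decrease $\phi_1,\dots,\phi_q$ slightly, if necessary, so that each $e^{\mathbf i\phi_k}$ has rational real and imaginary parts. By continuity we can keep $R_q(\Phi)^2>C$. Then $\Phi>\pi/2$ by Lemma 1(a), and Subsection 2.1 applies. Choose a rational $\eta\in(0,1)$ with

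$$
(1-\eta)^2qB^2>C\,(qA^2+\eta).\tag{7}
$$

Let

$$
\sigma:=\max\{2\phi_1,\dots,2\phi_q,2\pi/3\},\qquad\sigma':=(\sigma+\pi)/2,\qquad L_0:=\max\{2q+3p,12\}.
$$

Choose integers $D\ge L_0\pi/(\sigma'-\sigma)$ and $T\ge\sqrt q\,B$, and a rational $\kappa\in(0,\cos(\sigma'/2)]$. None of these constants depends on the input.

*The instance.* Create $2N+1$ triangles $\Delta_0,\Delta_1,\dots,\Delta_N,\Delta_1',\dots,\Delta_N'$. Each is a closed walk $(o,y,y',o)$ through two new auxiliary nodes. Call the following concatenations the *relations*:

$$
\Gamma\Delta_0^{-p};\qquad\Delta_i\Delta_i'\Delta_0^{-1}\ \ (1\le i\le N);\qquad\Delta_i\Delta_j\Delta_k\Delta_0^{-1}\ \ (\{i,j,k\}\text{ listed}).\tag{8}
$$

Each relation is a closed walk $(y_0,\dots,y_L)$ with $y_0=y_L=o$ and $L\le L_0$. For each one, form an array of nodes $y_{s,t}$, $0\le s\le D$, $0\le t\le L$. Its boundary is

$$
y_{0,t}:=y_t,\qquad y_{D,t}=y_{s,0}=y_{s,L}:=o,
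$$

and all its other entries are new auxiliary nodes. A *cell* is a set $S=\{y_{s,t},y_{s,t+1},y_{s+1,t+1},y_{s+1,t}\}$. The instance consists of the constraints in (5) together with $G(S,\kappa)$ for every cell $S$ of every array.

Let $n'$ be the number of auxiliary nodes. Take $\omega:=\eta/n'$, and let $K$ be the least positive integer with $4T/(\omega K)<\min\{\kappa,\eta\}$. Then $K=O(n')$, so the instance has rational data and is constructed in polynomial time. After adding unused coordinates if necessary, it has the required profile.

*Suppose that a solution $x$ exists.* Set $(z_1,\dots,z_q):=w$. A triangle has winding number 1 if its auxiliary nodes are $e^{2\pi\mathbf i/3},e^{4\pi\mathbf i/3}$, and winding number 0 if both are 1. In this way give $\Delta_0,\Delta_i,\Delta_i'$ the winding numbers $1,x_i,1-x_i$. Every relation then has winding number 0, and each of its edges subtends an angle of at most $\sigma$. Its nodes therefore have arguments $\beta_0,\dots,\beta_L\in\mathbb R$ with

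$$
\beta_0=\beta_L=0,\qquad|\beta_{t+1}-\beta_t|\le\sigma,\qquad|\beta_t|\le L_0\pi.
$$

Give each interior node $y_{s,t}$ of the array modulus 1 and argument $(1-s/D)\beta_t$. The same formula gives an argument of each boundary node, and these nodes have modulus at least 1. Within a cell the arguments differ by at most $\sigma+L_0\pi/D\le\sigma'$. By (G1) all constraints hold, so

$$
v_{\rm qp}\le qA^2+n'\omega^2\le qA^2+\eta.\tag{9}
$$

*Suppose that no solution exists.* We claim that every feasible $z$ satisfies

$$
\|z\|^2\ge(1-\eta)^2qB^2.\tag{10}
$$

We may assume $\|z\|\le T$. By (G2), the convex hull of each cell misses the origin, so the boundary of each cell has winding number 0. Sum these numbers over one array. Interior edges cancel and three sides of the array are constant, so the corresponding relation has winding number 0.

Every edge of $\Gamma$ and of the triangles lies in a cell, so their winding numbers are defined. That of a triangle lies in $\{-1,0,1\}$, since each of its three angles is less than $\pi$ in absolute value. If $\mathrm{wind}(\Delta_0)=1$, the second family in (8) forces $x_i:=\mathrm{wind}(\Delta_i)\in\{0,1\}$, and the third family makes $x$ a solution. Hence $\mathrm{wind}(\Delta_0)\le0$, and the first relation gives $\mathrm{wind}(\Gamma)=p\cdot\mathrm{wind}(\Delta_0)\le0$. By (G2), Lemma 2 applies with $\delta=1-\eta$, which proves (10).

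In view of (7), (9) and (10), an approximation within a factor $C$ distinguishes the two cases. ■

## 3 Exact performance of the SDP relaxation

In this section we prove (4) and then evaluate it for equal spreads.

### 3.1 General phase spreads

Fix a profile $\boldsymbol\phi$ and let $c:=\sqrt{\rho(\boldsymbol\phi)}\ge1$. For unit vectors $u,v\in\mathbb C^n$, let $\angle(u,v):=\arccos\mathrm{Re}(u^Hv)$. This is the geodesic distance on the unit sphere, and it is unchanged when $u$ and $v$ are multiplied by the same scalar of modulus 1. Define

$$
F(x):=\arccos\Big(\frac{\cos x}c\Big),\qquad0\le x\le\pi/2.
$$

Then $x\le F(x)\le\pi/2$. For $x>0$ we have $F'(x)=\big(1+(c^2-1)/\sin^2x\big)^{-1/2}$, so $F$ is increasing and convex.

A Hermitian matrix $Z\succeq0$ is rounded to a vector as follows.

> 1. Let $r_j:=\sqrt{Z_{jj}}$, and find unit vectors $v_1,\dots,v_n$ with $Z_{jk}=r_jr_k\,v_k^Hv_j$.
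> 2. Give each arc $(j,k)$, $j\ne k$, of the complete digraph on $\{1,\dots,n\}$ the length
> $$\mathrm{len}(j,k):=\min_{s,t\in\{-1,1\}}\Big\{2F\big(\tfrac12\angle(e^{\mathbf is\phi_j}v_j,\,e^{\mathbf it\phi_k}v_k)\big)-s\phi_j+t\phi_k\Big\}.$$
> 3. Let $\alpha_j$ be the least length of a walk starting at $j$, the empty walk included. Output $z_j:=c\,r_je^{\mathbf i\alpha_j}$, $j=1,\dots,n$.

The analysis needs two lemmas. The first shows that Step 3 is well defined, and it is where formula (3) enters.

**Lemma 3** *The digraph has no cycle of negative length. Consequently the $\alpha_j$ are finite and $\alpha_j-\alpha_k\le\mathrm{len}(j,k)$ for all $j\ne k$.*

**Proof.** Consider a cycle through distinct vertices $j_1,\dots,j_q$, with $j_{q+1}:=j_1$. Let $s_\nu,t_\nu$ attain the minimum for its $\nu$th arc, and put

$$
\tau_\nu:=s_\nu\phi_{j_\nu}-t_\nu\phi_{j_{\nu+1}},\qquad x_\nu:=\tfrac12\angle\big(v_{j_\nu},e^{-\mathbf i\tau_\nu}v_{j_{\nu+1}}\big),\qquad\Theta:=\tfrac12\sum_{\nu=1}^q\tau_\nu.
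$$

The cycle has length $2\sum_\nu F(x_\nu)-2\Theta$, so we may assume $\Theta>0$. Since the vertices are distinct, $\Theta\le\sum_\nu\phi_{j_\nu}\le\Phi_q$.

The unit vectors $e^{-\mathbf i(\tau_1+\dots+\tau_{\nu-1})}v_{j_\nu}$, $\nu=1,\dots,q+1$, lead from $v_{j_1}$ to $e^{-2\mathbf i\Theta}v_{j_1}$ in steps of length $2x_\nu$. The two endpoints are at distance $\arccos\cos(2\Theta)=2d(\Theta)$. The triangle inequality gives $\sum_\nu x_\nu\ge d(\Theta)$. As $F$ is convex and increasing,

$$
\sum_{\nu=1}^qF(x_\nu)\ge qF\big(d(\Theta)/q\big).
$$

By Lemma 1(b), $c\ge R_q(\Phi_q)\ge R_q(\Theta)$. This says that $\cos(d(\Theta)/q)/c\le\cos(\Theta/q)$, that is, $F(d(\Theta)/q)\ge\Theta/q$. Hence the cycle has nonnegative length. The last assertion follows by placing the arc $(j,k)$ in front of a shortest walk from $k$. ■

The second lemma passes from pairs of vectors to arbitrary nonnegative combinations. It is the reason that conditions on arcs control dense steering vectors.

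**Lemma 4** *Let $u_a$ be finitely many unit vectors, and let $\gamma_a$ be real numbers such that*

$$
|\gamma_a-\gamma_b|\le2F\big(\tfrac12\angle(u_a,u_b)\big)\qquad\forall\,a,b.\tag{11}
$$

*Then $\big\|\sum_a\lambda_au_a\big\|\le c\,\big|\sum_a\lambda_ae^{\mathbf i\gamma_a}\big|$ for every $\lambda\ge0$.*

**Proof.** By (11), the $\gamma_a$ lie in an interval of length at most $\pi$. Multiplying all of them by $1-\epsilon$ preserves (11), so by continuity we may assume that the length is less than $\pi$. Then

$$
P:=\Big\{\mu\ge0\ \Big|\ \sum_a\mu_ae^{\mathbf i\gamma_a}=\sum_a\lambda_ae^{\mathbf i\gamma_a}\Big\}
$$

is a bounded polyhedron containing $\lambda$. The convex function $\|\sum_a\mu_au_a\|$ attains its maximum over $P$ at a vertex. Since $P$ is defined by two real equations, a vertex has at most two nonzero entries, say $\mu_a$ and $\mu_b$. It suffices to prove the inequality there.

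By (11),

$$
\|u_a+u_b\|=2\cos\big(\tfrac12\angle(u_a,u_b)\big)\le2c\cos\frac{\gamma_a-\gamma_b}2.
$$

Using $c\ge1$, we obtain

$$
\begin{aligned}
\|\mu_au_a+\mu_bu_b\|^2&=(\mu_a-\mu_b)^2+\mu_a\mu_b\|u_a+u_b\|^2\\
&\le c^2\Big((\mu_a-\mu_b)^2+4\mu_a\mu_b\cos^2\frac{\gamma_a-\gamma_b}2\Big)\\
&=c^2\,|\mu_ae^{\mathbf i\gamma_a}+\mu_be^{\mathbf i\gamma_b}|^2.\qquad■
\end{aligned}
$$

**Theorem 2** *For every profile $\boldsymbol\phi$ and every $Z\succeq0$, the rounded vector $z$ satisfies*

$$
|z_j|^2=\rho(\boldsymbol\phi)Z_{jj}\quad\forall\,j,\qquad\quad|h^Hz|^2\ge h^HZh\quad\forall\,h\in\mathcal C(\boldsymbol\phi).\tag{12}
$$

*In particular, $v_{\rm qp}\le\rho(\boldsymbol\phi)\,v_{\rm sdp}$ for every instance of (1) with profile $\boldsymbol\phi$.*

**Proof.** The first part of (12) holds by construction. For $a=(j,s)$ with $s\in\{-1,1\}$, put

$$
u_a:=e^{\mathbf is\phi_j}v_j,\qquad\gamma_a:=\alpha_j+s\phi_j.
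$$

We verify (11) for distinct $a=(j,s)$ and $b=(k,t)$. If $j\ne k$, it follows from Lemma 3 applied to the arcs $(j,k)$ and $(k,j)$. If $j=k$, then $|\gamma_a-\gamma_b|=2\phi_j=\angle(u_a,u_b)$, and it follows from $F(x)\ge x$.

Let $h\in\mathcal C(\boldsymbol\phi)$. Since $\phi_j<\pi/2$, there is $\lambda\ge0$ with

$$
r_j\bar h_j=\lambda_{(j,1)}e^{\mathbf i\phi_j}+\lambda_{(j,-1)}e^{-\mathbf i\phi_j},\qquad j=1,\dots,n.
$$

Then

$$
h^Hz=c\sum_a\lambda_ae^{\mathbf i\gamma_a},\qquad h^HZh=\Big\|\sum_jr_j\bar h_jv_j\Big\|^2=\Big\|\sum_a\lambda_au_a\Big\|^2,
$$

and Lemma 4 gives the second part of (12). If $Z$ is optimal for (2), summing over $\ell\in\mathcal I_i$ shows that $z$ is feasible for (1). Its objective value is $\rho(\boldsymbol\phi)v_{\rm sdp}$. ■

The rounding uses only $Z$ and $\boldsymbol\phi$, and never looks at the steering vectors. With the Bellman–Ford method [1], it takes $O(n^3)$ arithmetic operations and evaluations of elementary functions. Since $v_{\rm sdp}$ can be computed to any fixed relative accuracy in polynomial time, every constant factor above $\rho(\boldsymbol\phi)$ is achievable. By Lemma 1(c), this includes the instances of Theorem 1, so the constant in that theorem is optimal unless P = NP.

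The following example shows that Theorem 2 is tight for every profile, with no extra coordinates.

**Example 1:** Suppose that $\rho(\boldsymbol\phi)>1$, since otherwise there is nothing to prove. Let $q$ attain the maximum in (3). We use the notation of Subsection 2.1 with $\omega=1$, and all steering vectors will vanish outside the first $q$ coordinates. Given $\eta\in(0,1)$, let

$$
\kappa:=\sqrt{\eta/3}\,\cos\phi_1,\qquad T:=\sqrt q\,B,
$$

and choose $K$ with $4T/K<\min\{\kappa,\eta\}$. The instance consists of the constraints in (5) together with

$$
G(\{o,y,y'\},\kappa)\qquad\text{for every edge }(y,y')\text{ of }\Gamma.\tag{13}
$$

We claim that $Z:=ww^H+\eta I_q$, padded with zeros, is feasible for (2). The term $ww^H$ alone satisfies the constraints in (5). A convex combination in (13) has the form $h^Hz$, where $h$ has at most three nonzero entries and $\sum_j\mathrm{Re}\,h_j\ge\cos\phi_1$. Hence $h^HZh\ge\eta\|h\|^2\ge\kappa^2$. This proves the claim, so

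$$
v_{\rm sdp}\le q(A^2+\eta).
$$

Now let $z$ be feasible for (1) with $\|z\|\le T$. By (G2), the convex hull of each set in (13) misses the origin, so each walk $(o,y,y',o)$ has winding number 0. Summing over the edges of $\Gamma$ gives $\mathrm{wind}(\Gamma)=0$. By (G2) and Lemma 2, $\|z\|^2\ge(1-\eta)^2qB^2$. This also holds when $\|z\|>T$. Therefore

$$
\frac{v_{\rm qp}}{v_{\rm sdp}}\ge\frac{(1-\eta)^2B^2}{A^2+\eta},
$$

and the right-hand side tends to $B^2/A^2=\rho(\boldsymbol\phi)$ as $\eta\to0$.

Theorem 2 and Example 1 together prove (4). The example also shows where the gap comes from. The weak constraints (13) cost the relaxation almost nothing, but they prevent any vector of moderate norm from winding.

### 3.2 Equal phase spreads

We now specialize to the setting of [9].

**Corollary 1** *Let $0<\phi<\pi/2$, and consider the instances of (1) with profile $(\phi,\dots,\phi)$.*

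*(a) In dimension $n$,*

$$
\sup\frac{v_{\rm qp}}{v_{\rm sdp}}=\frac{\cos^2\delta_n}{\cos^2\phi},\qquad\text{where}\quad\delta_n:=\min_{p\in\mathbb Z,\ 1\le q\le n}\Big|\phi-\frac{p\pi}q\Big|.
$$

*(b) Over all dimensions, the supremum is $1/\cos^2\phi$. If $\phi$ is fixed and $n$ is part of the input, it is NP-hard to approximate $v_{\rm qp}$ within any constant factor $C$ with $1\le C<1/\cos^2\phi$, even when all $|\mathcal I_i|=1$.*

**Proof.** Here $\Phi_q=q\phi$ and $d(q\phi)/q=\min_p|\phi-p\pi/q|$, so (a) is a case of (4). Since $\delta_n\le\pi/(2n)$, the ratio in (a) tends to $1/\cos^2\phi$. For the hardness, fix a dimension in which this ratio exceeds $C$ and apply Theorem 1. Coordinates of spread zero also have spread at most $\phi$. ■

Thus the ratio is 1 when $\phi\le\pi/(2n)$. It equals its limit $1/\cos^2\phi$ exactly when $\phi/\pi$ is a fraction with denominator at most $n$. Some values follow, with decimals rounded.

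| $\phi$ | $n=2$ | $n=3$ | $n=4$ | $n=5$ | $n\ge6$ | Bound of [9, Theorem 3] |
|---|---|---|---|---|---|---|
| $\pi/6$ | 1 | 1 | 1.244 | 1.319 | 4/3 | 2 |
| $\pi/4$ | 1 | 1.866 | 2 | 2 | 2 | none |
| $\pi/3$ | 3 | 4 | 4 | 4 | 4 | none |

The role of the fractions of order $n$ recalls Karpelevich's description of the eigenvalues of $n\times n$ stochastic matrices [6], although that result is not used here.

The zero entries in Example 1 are not essential. Adding $\epsilon>0$ to every entry of every steering vector makes all entries nonzero, with phases in the open interval $(-\phi,\phi)$. The ratio changes continuously with $\epsilon$, because

$$
\frac1{v_{\rm qp}}=\max_{\|z\|=1}\min_iz^HH_iz,\qquad\frac1{v_{\rm sdp}}=\max_{Z\succeq0,\ \mathrm{Tr}(Z)=1}\min_i\mathrm{Tr}(H_iZ).
$$

Now take $\phi=\pi/4$ and multiply the steering vectors by $e^{\mathbf i\pi/4}$. It follows that, for entries with strictly positive real and imaginary parts, the worst-case ratio is exactly 2 in every dimension $n\ge4$.

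## 4 Optimality of a convex QP restriction

When all $|\mathcal I_i|=1$, problem (1) has the convex restriction

$$
v_{\rm cqp}:=\min\{\|z\|^2\mid\mathrm{Re}(h_\ell^Hz)\ge1,\ \ell=1,\dots,M\}.\tag{14}
$$

For a common spread $\phi$, Theorem 4 of [9] bounds $v_{\rm cqp}/v_{\rm qp}$ by $1/\cos^2\phi$ times a factor that depends on the moduli of the entries. A short argument removes this factor.

**Theorem 3** *For an instance with profile $\boldsymbol\phi$ and all $|\mathcal I_i|=1$,*

$$
v_{\rm qp}\le v_{\rm cqp}\le\frac{v_{\rm sdp}}{\cos^2\phi_1}.
$$

**Proof.** The first inequality holds because (14) is a restriction. Let $Z$ be optimal for (2) and put $z_j:=\sqrt{Z_{jj}}/\cos\phi_1$. Since $|Z_{jk}|^2\le Z_{jj}Z_{kk}$, each steering vector $h$ satisfies

$$
\mathrm{Re}(h^Hz)\ge\sum_j|h_j|\sqrt{Z_{jj}}\ge\sqrt{h^HZh}\ge1.
$$

So $z$ is feasible for (14), and $\|z\|^2=v_{\rm sdp}/\cos^2\phi_1$. ■

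By Corollary 1(b), for a fixed common spread and unrestricted dimension, no polynomial-time method has a better constant guarantee than (14), unless P = NP. For unequal spreads, the SDP guarantee can be much better. The profile $(\phi_1,0,\dots,0)$ has $\rho=1$, whereas the two steering vectors $(e^{\pm\mathbf i\phi_1},0,\dots,0)^T$ give $v_{\rm cqp}/v_{\rm qp}=1/\cos^2\phi_1$.

## 5 Discussion

For spreads below $\pi/2$, the number $\rho(\boldsymbol\phi)$ is the worst-case ratio of the SDP relaxation. Once coordinates of zero spread may be appended, it is also the threshold of NP-hardness. Since (12) controls each coordinate separately, the upper bound applies equally to weighted total power and to the peak antenna power $\max_j|z_j|^2$.

A worst-case ratio of 2 at $\phi=\pi/4$ is compatible with the ratio of 1 observed in [9], as a standard duality argument shows. Suppose that some unit vector $u$ satisfies

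$$
|u^Hh_\ell|^2>\tfrac12\|h_\ell\|^2\qquad\forall\,\ell.\tag{15}
$$

Since (2) is strictly feasible, there is a nonnegative combination $Y$ of the $H_i$ with $Y\preceq I$ and $YZ=Z$ for every optimal $Z$. If such a $Z$ had rank at least 2, then $\mathrm{Tr}(Y)\ge2$, and (15) would give $u^HYu>1$, a contradiction. So (15) forces $v_{\rm qp}=v_{\rm sdp}$. Suppose, for example, that all real and imaginary parts are independent and uniform on $[0,1]$, and take $u=(1,\dots,1)^T/\sqrt n$. Then $|u^Hh_\ell|^2/\|h_\ell\|^2\to3/4$ in probability as $n\to\infty$. For fixed $M$, condition (15) therefore holds with probability tending to 1.

The instances that approach $\rho(\boldsymbol\phi)$ are quite different from such random ones: they have many constraints, of widely differing strengths. We have not determined the worst-case ratio when the number of constraints, or the range of the moduli of the entries, is bounded along with the phases.

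## References

[1] R. Bellman, "On a routing problem," *Quarterly of Applied Mathematics*, 16 (1958), pp. 87–90.

[2] S. Bose, D.F. Gayme, K.M. Chandy, and S.H. Low, "Quadratically constrained quadratic programs on acyclic graphs with application to power flow," *IEEE Transactions on Control of Network Systems*, 2 (2015), pp. 278–287. arXiv:1203.5599.

[3] T. Feder and P. Hell, "List homomorphisms to reflexive graphs," *Journal of Combinatorial Theory, Series B*, 72 (1998), pp. 236–250.

[4] M.R. Garey and D.S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, Freeman, San Francisco, 1979.

[5] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, and O. Weinstein, "On the furthest hyperplane problem and maximal margin clustering," arXiv:1107.1358, 2011.

[6] F.I. Karpelevich, "On the characteristic roots of matrices with nonnegative elements," *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 15 (1951), pp. 361–383.

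[7] S. Kim and M. Kojima, "Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations," *Computational Optimization and Applications*, 26 (2003), pp. 143–154.

[8] S.H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Transactions on Control of Network Systems*, 1 (2014), pp. 177–189. arXiv:1405.0814.

[9] Z.-Q. Luo, N.D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM Journal on Optimization*, 18 (2007), pp. 1–28. Theorem numbers refer to the preprint of June 2006.

[10] T.J. Schaefer, "The complexity of satisfiability problems," in *Proceedings of the Tenth Annual ACM Symposium on Theory of Computing*, 1978, pp. 216–226.

[11] N.D. Sidiropoulos, T.N. Davidson, and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Transactions on Signal Processing*, 54 (2006), pp. 2239–2251.

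[12] S. Sojoudi and J. Lavaei, "Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure," *SIAM Journal on Optimization*, 24 (2014), pp. 1746–1778.

[13] S. Zhang, "Quadratic maximization and semidefinite relaxation," *Mathematical Programming*, 87 (2000), pp. 453–465.
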